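# The Minimax Error of Quadratic Classifiers for Every Spectrum and Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic classifiers with a nuclear-norm constraint satisfy a generalization bound that improves as the intrinsic dimension of the data grows. We ask which function of the second moment matrix actually governs learning, and how it depends on the norm. For every unitarily invariant norm, every second moment matrix and every sample size, we determine the minimax error of large-margin quadratic classification up to universal constants. The answer balances a dual norm against a sum of h-indices of products of eigenvalues. It shows that the sample complexity need not be monotone in the intrinsic dimension, and that the full advantage of the nuclear norm over the Frobenius norm can persist when the intrinsic dimension is bounded. We also obtain a generalization bound that is computable from the sample and needs no bound on the support.

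## 1 Introduction

We study classification by the sign of a quadratic polynomial whose coefficient matrix is constrained in norm. Latorre, Dadi, Rolland and Cevher (2021) showed that the choice of norm interacts with the second moment matrix $\Sigma$ of the data. When $\|x\|_2^2\approx d$, their bound for the unit nuclear ball is nontrivial after about $d^2\log d/r(\Sigma)$ samples, where $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|_2$ is the intrinsic dimension. For the Frobenius ball the corresponding number is always $d^2$.

These are statements about Rademacher complexity, for two norms, in terms of two summaries of $\Sigma$. They suggest a broader question: *given the norm and the whole spectrum of $\Sigma$, how small an error can any learner guarantee from $n$ samples?* Our contributions are as follows.

**Minimax error bounds.** Theorem 1 answers the question for all unitarily invariant norms. The upper and lower bounds match without logarithmic factors, and the constants do not depend on the norm. For the unit nuclear ball, the effective number of parameters at error $\varepsilon$ is the number of pairs $i\le j$ whose eigenvalues satisfy $s_is_j\ge\varepsilon^2 i$.

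**Computable generalization bounds.** The same quantity, evaluated at the empirical second moment matrix, controls all classifiers in the norm ball simultaneously (Theorem 2).

**Comparison of norms.** On isotropic data, every norm ball is as hard to learn as the smallest nuclear ball containing it. On a natural spiked family, the nuclear ball is hardest at intrinsic dimension $\sqrt d$. For power-law spectra, we find the learning exponents of the Schatten balls, which have three regimes.

### 1.1 Related work

The bound of Latorre et al. (2021) refines one of Kakade, Shalev-Shwartz and Tewari (2012). For bounded losses, distribution-free bounds of order $d^{3/2}$ are known for the nuclear norm. Shamir and Shalev-Shwartz (2014) proved this for matrix completion, and Ledent, Alves, Lei and Kloft (2021) proved it, up to logarithms, for bilinear forms with side information. Section 2.1 compares these bounds with ours.

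The closest work in spirit is that of Sabato, Srebro and Tishby (2013). Their margin-adapted dimension characterizes margin-error minimization for Euclidean *linear* classifiers in terms of the spectrum, up to logarithms and at fixed accuracy. Their lower bound holds for individual sub-Gaussian product distributions. Ours is a worst case over distributions with a given second moment bound, and it applies to all learners.

Girardin et al. (2026) study scaling laws of quadratic networks, and Wortsman and Loureiro (2025) study kernel regression on power-law data. Both work within specific data models.

Several ingredients of our proofs are borrowed. Random projection of margin classifiers appears in Arriaga and Vempala (2006). Counting sign patterns of low-rank matrices appears in Srebro, Alon and Jaakkola (2004). Placing the hard examples on a set of small probability follows Ehrenfeucht et al. (1989). What we add is a projection whose rank varies across the spectrum, and a duality argument showing that its cost is unavoidable.

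## 2 Minimax error bounds

**Notation.** The matrix $\Sigma$ has eigenvalues $s_1\ge\dots\ge s_d\ge 0$. We fix $\lambda>0$ and a unitarily invariant norm $\|\cdot\|$ on $d\times d$ matrices, with dual $\|\cdot\|_*$. Both are applied to vectors by viewing them as diagonal matrices. The nuclear norm is $\|\cdot\|_{\rm tr}$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The symbols $\lesssim$ and $\approx$ hide universal constants only.

Our classifiers have an unpenalized offset, as in a support vector machine:
$$\mathcal Q=\{f(x)=x^TAx+b:\ A=A^T,\ \|A\|\le\lambda,\ b\in\mathbb R\}.$$
For labels $y\in\{-1,1\}$, let $L(f)=\mathbb P\{yf(x)\le0\}$.

**Definition 1 (Minimax error).** A distribution of $(x,y)$ is *admissible* if $\mathbb E\,xx^T\preceq\Sigma$ and some $f\in\mathcal Q$ satisfies $yf(x)\ge1$ almost surely. Let $\mathcal E_n(\Sigma)$ be the infimum of all $\varepsilon$ for which some learner, given $n$ samples from any admissible distribution, has misclassification probability at most $\varepsilon$ with probability at least $9/10$. The learner knows $\Sigma$ and $\mathcal Q$, may be randomized, and may output any classifier.

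The *h-index* of a list of numbers is the largest integer $k\ge0$ such that at least $k$ of them are at least $k$.

**Definition 2.** For $w\in(0,\infty)^d$, let $h_j(w)$ be the h-index of the list $(s_is_j/w_i^2)_{i\le j}$. Set
$$H(w)=\sum_{j=1}^d h_j(w),\qquad \Phi_n(\Sigma)=\inf_{w}\Big\{\lambda\|w\|_*+\frac{H(w)}n\Big\}.$$

**Theorem 1.** *For every unitarily invariant norm, every $\Sigma\succ0$, every $\lambda>0$ and all $n,d\ge1$,*
$$\mathcal E_n(\Sigma)\approx\min\{1,\Phi_n(\Sigma)\}.$$

The upper bound rests on the next lemma. It shows that $H(w)$ is a number of parameters and $\lambda\|w\|_*$ is an approximation error. In all proofs we work in an eigenbasis of $\Sigma$.

**Lemma 1.** *Given $\Sigma\succ0$ and $w$, there is a family of matrices $(B_\theta)_{\theta\in\mathbb R^P}$, with $P\le56H(w)$, whose entries are polynomials in $\theta$ of degree at most two without constant term, and which has the following property. For every symmetric $A$ there are a random $\theta$ and a matrix $Q\succeq0$ such that*
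$$\mathbb E_\theta|x^T(A-B_\theta)x|\le x^TQx\quad\text{for all }x,\qquad \operatorname{tr}(Q\Sigma)\le256\,\|A\|\,\|w\|_*.$$

*Proof.* **Rounding.** Let $w^\downarrow$ be the nonincreasing rearrangement of $w$. Let $\omega_i$ be the least element of $2^{\mathbb Z}$ that is at least $w^\downarrow_{\lceil i/4\rceil}$. Then $(\omega_i)$ is nonincreasing and has dual norm at most $8\|w\|_*$. Let $\sigma_i$ be the largest element of $2^{\mathbb Z}$ that is at most $s_i$, and put $t_i=\sigma_i/\omega_i^2$. We claim that
$$\min\{i,\lfloor t_i\sigma_j\rfloor\}\le4h_j(w)\qquad\text{whenever }i\le2j.\tag{1}$$
Indeed, fewer than $i/4$ entries of $w$ exceed $\omega_i$. Hence at least $i/4$ indices $i'\le\lceil i/2\rceil\le j$ have $w_{i'}\le\omega_i$. Each of them satisfies $s_{i'}s_j/w_{i'}^2\ge t_i\sigma_j$, which gives (1).

**Factorization.** For each value $\omega$, let $A^\omega$ consist of the $d_\omega$ rows of $A$ with $\omega_i=\omega$. Let $a_1\ge a_2\ge\cdots$ be the singular values of $A$. We have $\|A^\omega\|_{\rm tr}\le\sum_{l\le d_\omega}a_l$, and $d_\omega\ge l$ implies $\omega\le\omega_l$. Therefore
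$$\Lambda:=\sum_\omega\omega\|A^\omega\|_{\rm tr}\le\sum_la_l\sum_{\omega:\,d_\omega\ge l}\omega\le2\sum_la_l\omega_l\le16\|A\|\|w\|_*.$$
Using a singular value decomposition, write $A^\omega=(\omega^{-1/2}XS^{1/2})(\omega^{1/2}YS^{1/2})^T$. Place these factorizations in mutually orthogonal spaces. This gives vectors $u_i,v_j$ with
$$A_{ij}=\langle u_i,v_j\rangle,\qquad\sum_i\omega_i^2\|u_i\|_2^2=\sum_j\|v_j\|_2^2=\Lambda,\qquad u_i\perp u_{i'}\ \text{ if }\omega_i\ne\omega_{i'}.$$

**Blocks.** For values $t$ of $(t_i)$ and $\sigma$ of $(\sigma_j)$, define
$$R_{t\sigma}=\{i:t_i=t,\ \sigma_i\ge\sigma\},\qquad J_\sigma=\{j:\sigma_j=\sigma\},$$
$$U_{t\sigma}=\sum_{i\in R_{t\sigma}}(1+\mathbf 1\{\sigma_i>\sigma\})\,x_iu_i,\qquad V_\sigma=\sum_{j\in J_\sigma}x_jv_j.$$
Since $A$ is symmetric, $x^TAx=\sum_{t,\sigma}\langle U_{t\sigma},V_\sigma\rangle$. Put
$$\xi_t=\frac1t\Big\|\sum_{i:\,t_i=t}x_iu_i\Big\|_2^2,\qquad\eta_\sigma=\frac{\|V_\sigma\|_2^2}\sigma,\qquad q(x)=\sum_t\xi_t+\sum_\sigma\eta_\sigma.$$
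Among indices with $t_i=t$, different values of $\sigma_i$ correspond to different values of $\omega_i$, and hence to orthogonal vectors $u_i$. It follows that $\|U_{t\sigma}\|_2^2\le4t\xi_t$. Define $Q\succeq0$ by $x^TQx=4q(x)$. Then
$$\operatorname{tr}(Q\Sigma)=4\sum_is_i\Big(\frac{\|u_i\|_2^2}{t_i}+\frac{\|v_i\|_2^2}{\sigma_i}\Big)\le16\Lambda .$$

**Approximation.** We treat each block according to $\rho=t\sigma\in2^{\mathbb Z}$.

- If $\rho<1$, drop it.
- If $\rho\ge\max\{1,|R_{t\sigma}|\}$, keep it. A bilinear form on these coordinates has $|R_{t\sigma}||J_\sigma|$ parameters.
- If $1\le\rho<|R_{t\sigma}|$, replace it by $\rho^{-1}\sum_{l=1}^\rho\langle z_l,U_{t\sigma}\rangle\langle z_l,V_\sigma\rangle$, with fresh standard Gaussian vectors $z_l$. A sum of $\rho$ products of linear forms on these coordinates has $\rho(|R_{t\sigma}|+|J_\sigma|)$ parameters.

Letting all parameters vary freely defines a family $B_\theta$ that does not depend on $A$.

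The dropped blocks with a given $\rho$ contribute at most $\sum_{t\sigma=\rho}2\sqrt{\rho\xi_t\eta_\sigma}\le\sqrt\rho\,q(x)$. Summing over $\rho=\frac12,\frac14,\dots$ gives $(1+\sqrt2)q(x)$.

The replacements are independent and unbiased. Each has variance at most $2\|U_{t\sigma}\|_2^2\|V_\sigma\|_2^2/\rho\le8\xi_t\eta_\sigma$, so their total variance is at most $2q(x)^2$. The expected error is thus at most $(1+2\sqrt2)q(x)\le x^TQx$.

**Counting parameters.** We have
$$P=\sum_{t,\sigma:\ \rho\ge1}|J_\sigma|\min\{|R_{t\sigma}|,\rho\}+\sum_{t,\sigma:\ 1\le\rho<|R_{t\sigma}|}\rho\,|R_{t\sigma}|.$$

For the first sum, fix $\sigma$. Let $m$ be the last index of the interval $J_\sigma$, and let $K=\max_{i\le m}\min\{i,\lfloor t_i\sigma\rfloor\}$. The values $1\le\rho\le K$ sum to at most $2K$. The sets $R_{t\sigma}$ with integer $\rho>K$ are disjoint subsets of $\{1,\dots,K\}$. So this $\sigma$ contributes at most $3K|J_\sigma|$. At least half of the indices $j\in J_\sigma$ satisfy $j\ge m/2$, and for these (1) gives $K\le4h_j(w)$. The first sum is therefore at most $24H(w)$.

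In the second sum, at least half of the indices $i\in R_{t\sigma}$ satisfy $i\ge\rho/2$. Charge $2\rho$ to each of them. An index $i$ is charged for distinct powers of two with $1\le\rho\le\min\{2i,\lfloor t_i\sigma_i\rfloor\}\le8h_i(w)$, by (1). The second sum is therefore at most $32H(w)$. $\square$

The lower bound has two steps, proved in Appendices A and B. The first dualizes Definition 2. Informally, coordinate $i$ receives $m_i$ hard examples, and $g_{ij}$ is the probability that one of them pairs it with coordinate $j$.

**Lemma 2.** *There are a set $I\subseteq\{1,\dots,d\}$ and numbers $m_i,\tau_i>0$ and $g_{ij}\in[0,1]$, for $i\in I$ and $1\le j\le d$, such that:*

1. *$\sum_im_i\ge n\Phi_n(\Sigma)/4$.*
2. *The vector $\beta_i=m_i/(n\sqrt{s_i\tau_i})$, extended by zero outside $I$, satisfies $\|\beta\|\le2\lambda$.*
3. *For each $i\in I$, $\ \tau_i\le s_i$ and $m_i/2\le\sum_jg_{ij}\le m_i$.*
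4. *For each $j$, $\ \sum_ig_{ij}\tau_i\le s_j$ and $\sum_ig_{ij}/m_i\le2$. Moreover, $\tau_i\le s_j$ whenever $g_{ij}>0$.*

**Lemma 3.** *If such numbers satisfy properties 2–4, then $\mathcal E_n(\Sigma)\gtrsim\min\{1,\sum_im_i/n\}$.*

We also use two published results.

- **(W)** A family of sets defined by one inequality of degree at most two in $P$ real parameters has VC dimension $\lesssim P$ (Warren, 1968; Goldberg and Jerrum, 1995).
- **(A)** For every class of VC dimension $v$, some learner has error $\lesssim L^*+(v+1)/n$ with probability at least $9/10$ under every distribution, where $L^*$ is the best error in the class (Asilis, Høgsgaard and Velegkas, 2025, Theorem 1.1).

*Proof of Theorem 1.* The lower bound follows from Lemmas 2 and 3.

For the upper bound, fix $w$, and suppose that $x^TAx+b\in\mathcal Q$ has margin one. Lemma 1 and Markov's inequality give
$$\mathbb E_\theta\,L(x^TB_\theta x+b)\le\mathbb E\,x^TQx\le256\lambda\|w\|_*.$$
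If $H(w)\ge1$, apply (W) and (A) to the signs of $x^TB_\theta x+b$, with $\theta$ and $b$ free. The resulting error is $\lesssim\lambda\|w\|_*+H(w)/n$.

If $H(w)=0$, then $B_\theta=0$, so some constant classifier has error at most $256\lambda\|w\|_*$. When this number is at most $1/10$, predicting the first observed label finds that constant with probability at least $9/10$. Otherwise the bound is trivial. Taking the infimum over $w$ completes the proof. $\square$

**Remark 1.** The lower bound uses only $b=1$, and only to classify an atom at the origin. Its other atoms have total mass $p\gtrsim\min\{1,\Phi_n\}$. By Markov's inequality, discarding at the outset those with $\|x\|_2^2>2\operatorname{tr}\Sigma/p$ loses at most half of this mass. Thus, at a fixed error level, the lower bound persists under the restriction $\|x\|_2^2\lesssim\operatorname{tr}\Sigma$.

### 2.1 Improvement upon previous work

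For the nuclear norm, $\|w\|_*=\max_iw_i$. Since $H$ is nonincreasing in each $w_i$, it suffices to consider constant $w$.

**Corollary 1.** *For the nuclear norm,*
$$\mathcal E_n(\Sigma)\approx\min\Big\{1,\ \inf_{\varepsilon>0}\Big(\varepsilon+\frac{D(\varepsilon)}n\Big)\Big\},\qquad D(\varepsilon)=\#\{i\le j:\ \lambda^2s_is_j\ge\varepsilon^2i\}.$$

The earlier bounds correspond to two relaxations of this count. The inequality $s_i\le s_1$ gives
$$D(\varepsilon)\le\lambda^2\,r(\Sigma)\|\Sigma\|_2^2/\varepsilon^2.$$
At fixed accuracy, this is the sample size of Latorre et al. (2021), without the factor $\log d$ and without bounded support. Their support assumption does allow a better dependence on $\varepsilon$ than second moments alone.

The inequality $s_i\le\operatorname{tr}\Sigma/i$ gives instead
$$D(\varepsilon)\le\frac\lambda\varepsilon\sum_j\sqrt{s_j\operatorname{tr}\Sigma}\le\frac{\lambda\sqrt d\,\operatorname{tr}\Sigma}\varepsilon .$$
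This is the analogue of the $d^{3/2}$ bounds for matrix completion.

Both relaxations can be loose at once. For $\lambda=1$ and $\Sigma=\operatorname{diag}(d,1,\dots,1)$, they give $d^2$ and $d^{3/2}$ samples at fixed accuracy. Corollary 3 shows that the true order is $d$.

## 3 Computable generalization error bounds

The learner of Theorem 1 knows $\Sigma$ and need not be efficient. We now give a bound for all of $\mathcal Q$. Let $\Sigma_n$ be the empirical second moment matrix, and let $\hat L(f)$ be the fraction of the sample with $yf(x)<1$.

**Theorem 2.** *Consider any distribution of $(x,y)$ with finite $\Sigma=\mathbb E\,xx^T$. Let $n\ge2$ and $\delta\in(0,1)$, and let $S$ be either $\Sigma$ or $\Sigma_n$. With probability at least $1-\delta$, all $f\in\mathcal Q$ satisfy*
$$L(f)\lesssim\hat L(f)+\Phi_n(S)\log n+\frac{d\log(nd/\delta)}n .$$

*Proof.* See Appendix C. $\square$

With $S=\Sigma_n$, the right-hand side depends only on the sample. For an admissible distribution, finding $f\in\mathcal Q$ with $\hat L(f)=0$ is a convex feasibility problem that does not involve $\Sigma$. By Theorem 2, every solution is minimax optimal up to the factor $\log n$ and the last additive term.

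## 4 Frobenius, nuclear and other norm constraints

The proofs for this section are in Appendix D. We begin with isotropic data, for which only one feature of the norm matters.

**Corollary 2 (Isotropic data).** *Let $\kappa=\max\{\|A\|_{\rm tr}:\|A\|\le\lambda\}$. Then*
$$\mathcal E_n(I_d)\approx\min\Big\{1,\ \kappa,\ \Big(\frac{\kappa^2d}n\Big)^{1/3},\ \frac{d^2}n\Big\}.$$

Thus any unitarily invariant ball can be enlarged to the smallest nuclear ball containing it, at the cost of a constant factor in the error. In this sense the nuclear norm is the best such constraint for isotropic data. Isotropy, however, is not necessary for its advantage.

**Corollary 3 (Spiked data).** *Let $\lambda=1$ and $1\le r\le d$. Let $\Sigma$ have $r$ eigenvalues equal to $d/r$ and the rest equal to $1$, so that $\operatorname{tr}\Sigma\approx d$ and $r(\Sigma)\approx r$. For a sufficiently small universal $\varepsilon_0$, the least $n$ with $\mathcal E_n(\Sigma)\le\varepsilon_0$ is of order*
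$$d\min\{r,d/r\}\ \text{ for the nuclear norm},\qquad d^2\ \text{ for the Frobenius norm}.$$

The nuclear sample complexity rises from $d$ to $d^{3/2}$ as $r$ grows to $\sqrt d$, and then falls back to $d$.

Now start from $r=\sqrt d$ and raise the top eigenvalue to $d$. This cannot make learning easier, yet the trace and intrinsic dimension now have the same orders as for $r=1$. Hence these two quantities, known up to constants, do not determine the sample complexity.

**Corollary 4 (Power-law data).** *Consider the unit Schatten-$p$ ball, $1\le p\le\infty$, and put $\zeta=1-1/p$. Let $s_j=j^{-a}$ with $a>\zeta$. As $n\to\infty$, uniformly over $d\ge n$,*
$$\mathcal E_n(\Sigma)=n^{-1/(1+\chi)+o(1)},\qquad\chi=\max\Big\{\frac2a,\ \frac1{a-\zeta},\ \frac4{1+2a-2\zeta}\Big\}.$$

The nuclear norm always has $\chi=2/a$. The larger Schatten-$p$ ball has the same exponent exactly when $\zeta\le\min\{a,1\}/2$. In particular, the Frobenius ball matches the nuclear exponent exactly when $a\ge1$.

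## 5 Discussion

Under a second moment constraint, the difficulty of quadratic classification depends on *pairs* of eigenvalues. The norm enters only through the price $\|w\|_*$ of discounting some directions. The intrinsic dimension arises from one relaxation of the resulting count.

Theorem 1 is a worst-case statement for separable data. A particular distribution, such as a Gaussian, may be easier. We have not determined the sharp excess risk under label noise, or whether the factor $\log n$ can be avoided by an efficient learner.

## A Proof of Lemma 2

**Duality.** A *graph* is a set $G$ of pairs $(i,j)$ with $i\le j$. We call $i$ the row and $j$ the column of an edge. Let $k_j$ be the number of edges in column $j$, and set
$$c_{ij}=\sqrt{\frac{k_j}{s_is_j}},\qquad\alpha_i(G)=\frac1n\sum_{j:(i,j)\in G}c_{ij}.$$

Given $w$, form $G$ by choosing, in each column $j$, exactly $h_j(2w)$ rows that witness this h-index. Every edge then has $w_ic_{ij}\le1/2$, so
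$$\frac{|G|}n+\lambda\|w\|_*-\langle w,\alpha(G)\rangle\ge\frac12\Big(\lambda\|2w\|_*+\frac{H(2w)}n\Big)\ge\frac{\Phi_n}2 .$$
For each fixed graph, the left-hand side is convex and continuous in $w$. The distributions on graphs form a compact simplex. By Sion's minimax theorem, there is a random graph $G$ such that, with $\alpha=\mathbb E\,\alpha(G)$,
$$\mathbb E|G|/n+\lambda\|w\|_*-\langle w,\alpha\rangle\ge\Phi_n/2\qquad\text{for all }w\in(0,\infty)^d.$$
Scaling $w$ to zero gives $\mathbb E|G|\ge n\Phi_n/2$. Scaling it to infinity gives $\|\alpha\|\le\lambda$.

**Pruning.** Let $N_i$ be the expected number of edges in row $i$, and let $I=\{i:N_i>0\}$. Define $\tau_i$ by $(s_i\tau_i)^{-1/2}=2n\alpha_i/N_i$. Delete all edges with $c_{ij}>2n\alpha_i/N_i$, where $c_{ij}$ and $k_j$ are computed before deletion.

Let $p_{ij}$ be the probability that $(i,j)$ is present and survives, and put $m_i=\sum_jp_{ij}$. Markov's inequality gives $N_i/2\le m_i\le N_i$. This proves property 1. It also gives $\beta_i\le2\alpha_i$, which proves property 2.

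A surviving edge has $\tau_i\le s_j/k_j$. Hence $\sum_ip_{ij}\tau_i\le s_j$, and $p_{ij}>0$ implies $\tau_i\le s_j\le s_i$.

**Spreading.** With $p_{il}=0$ for $l>d$, set
$$g_{ij}=\frac1j\sum_{j\le l<2j}p_{il}\in[0,1].$$
Since $\sum_{l/2<j\le l}1/j\in[1/2,1]$, property 3 follows. The two statements about $\tau_i$ in property 4 follow because $s_l\le s_j$ for $l\ge j$. Finally, $g_{ij}\le m_i/j$, and $g_{ij}=0$ unless $i<2j$. Thus $\sum_ig_{ij}/m_i\le2$. $\square$

## B Proof of Lemma 3

In each case below we construct a random admissible distribution and a number $p\gtrsim\min\{1,\sum_im_i/n\}$. We show that the error of any learner is at least $pX$, where $X\in[0,1]$ and $\mathbb EX\ge1/5$. Then $\mathbb P\{X>1/20\}\ge3/20>1/10$, so $\mathcal E_n\ge p/20$.

Throughout, $b=1$, and all unassigned mass is placed on the example $(0,+1)$.

### Case 1: indices with $m_i<4$ carry at least half of $\sum_im_i$

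Keep only these indices. If necessary, scale the $m_i$ down by a common factor so that they sum to $n$. Draw independent uniform signs $y_i$. Give mass $m_i/(16n)$ to the point $2\sqrt{ns_i/m_i}\,e_i$, with label $y_i$. Let $p$ be the total mass of these points.

The second moment matrix is at most $\Sigma/4$. The diagonal matrix with $A_{ii}=y_im_i/(2ns_i)$ satisfies $|A_{ii}|\le\beta_i/2$, because $\tau_i\le s_i$. Its quadratic form equals $2y_i$ at the $i$-th point. The distribution is therefore admissible.

Each point is absent from the sample with probability at least $3/4$, and is then misclassified with probability $1/2$. So the misclassified fraction $X$ of the mass $p$ has $\mathbb EX\ge3/8$.

### Case 2: indices with $m_i\ge4$ carry at least half

Keep only these rows.

**A bipartite graph.** Select each pair $(i,j)$ with $j\ne i$ independently, with probability $g_{ij}$. Row $i$ receives at least $m_i/2-1\ge m_i/4$ edges in expectation. Conditionally on $(i,j)$ being selected, properties 3 and 4 show that each of
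$$\frac{\deg(i)}{m_i},\qquad\frac1{s_j}\sum_{i'\sim j}\tau_{i'},\qquad\sum_{i'\sim j}\frac1{m_{i'}}\tag{2}$$
has expectation at most $3$. Here $\deg(i)$ counts the edges in row $i$, and the sums run over the edges $(i',j)$ in column $j$. With conditional probability at least $1/2$, all three quantities are at most $18$. Discard the edges for which this fails.

Next, color each coordinate red or blue at random. Keep only the edges with a red row and a blue column. Some outcome is an edge set $E$ with $|E|\ge\sum_im_i/32$ in which all quantities (2) are at most $18$. If $|E|>n$, discard edges until $|E|=n$. Write $M=|E|$.

**The points.** Let $c=1/(36\cdot480)$ and $p=cM/n$. For $e=(i,j)\in E$, set
$$x_e=\sqrt{480n}\,\big(\sqrt{s_i/m_i}\;e_i+\sqrt{\tau_i}\;e_j\big).$$
The inequality $(u+v)(u+v)^T\preceq2uu^T+2vv^T$ and the bounds on (2) give $\frac cn\sum_ex_ex_e^T\preceq\Sigma$.

**The classifier.** Draw independent uniform signs $y_e$. Let $Z_{ij}=y_{ij}/\sqrt{m_i}$ on $E$, and $Z_{ij}=0$ elsewhere. All rows and columns of $Z$ have squared length at most $18$. By independence,
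$$\mathbb E\,[(ZZ^T)^2]_{ii}=\Big(\sum_jZ_{ij}^2\Big)^2+\sum_{i'\ne i}\sum_jZ_{ij}^2Z_{i'j}^2\le\frac{36\deg(i)}{m_i}.$$

Obtain $Z'$ from $Z$ by setting the singular values larger than $60$ to zero. Then $Z'$ is still supported on red rows and blue columns, and
$$(Z-Z')(Z-Z')^T\preceq(ZZ^T)^2/3600.$$
Call an edge *spoiled* if $|Z_{ij}-Z'_{ij}|>1/(2\sqrt{m_i})$. By the last two displays, row $i$ has at most $\deg(i)/25$ spoiled edges in expectation.

Put $B=\operatorname{diag}(\beta)Z'/240$ and $A=B+B^T$. Then
$$\|A\|\le2\|\beta\|\,\|Z'\|_2/240\le\lambda,\qquad x_e^TAx_e=4\sqrt{m_i}\,Z'_{ij}.$$
Hence $y_ex_e^TAx_e\ge2$ on every unspoiled edge. The distribution $\mu_y$ that gives mass $c/n$ to each unspoiled example $(x_e,y_e)$ is therefore admissible.

**The information bound.** Let $\nu$ give mass $c/(2n)$ to each of $(x_e,\pm1)$, $e\in E$, and mass $1-p$ to $(0,+1)$. For every $y$,
$$\mathrm{KL}(\mu_y\|\nu)\le p\log2+\log\frac1{1-p}\le2p.$$
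So the mutual information between $y$ and the sample is at most $2np=2cM$.

Let $\hat y_e$ be the learner's prediction at $x_e$. Since the labels are independent, $\sum_eI(y_e;\hat y_e)\le2cM$. By Fano's inequality and concavity, the average of $\mathbb P\{\hat y_e\ne y_e\}$ over $E$ has binary entropy at least $\log2-2c$. This average is therefore at least $1/4$.

Let $X$ be the fraction of edges that are both unspoiled and misclassified. Then $\mathbb EX\ge1/4-1/25\ge1/5$, and the error is at least $pX$. $\square$

## C Proof of Theorem 2

We use two standard inequalities.

- **Relative deviations** (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a family of VC dimension $v$, with probability $1-\delta$, every set has true measure at most twice its empirical measure plus $O((v\log n+\log(2/\delta))/n)$. The same holds with the two measures exchanged.
- **Matrix Chernoff** (Tropp, 2012). If $n$ independent $d\times d$ matrices satisfy $0\preceq X_l\preceq RI$ and $\mathbb EX_l=I$, then their average is $\succeq I/2$ with probability at least $1-de^{-n/(8R)}$.

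**Step 1: a deterministic matrix.** Suppose that $M\succ0$ is deterministic and that $\mathbb E[xx^T\mathbf 1_\Omega]\preceq M$ for a set $\Omega$ with $\mathbb P(\Omega^c)\le\eta$. We show that, with probability $1-\delta/2$, all $f\in\mathcal Q$ satisfy
$$L(f)\lesssim\hat L(f)+\Phi_n(M)\log n+\eta+\frac{d\log n+\log(2/\delta)}n.\tag{3}$$

Choose $w$ within $1/n$ of the infimum defining $\Phi_n(M)$, and apply Lemma 1 to $M$. For $f=x^TAx+b$, write $f_\theta=x^TB_\theta x+b$ and $\psi(x)=\min\{1,x^TQx\}$. Markov's inequality gives $\mathbb P_\theta\{|f-f_\theta|\ge1/2\}\le2\psi$ at every point. Hence
$$\mathbf 1\{yf\le0\}\le\mathbb P_\theta\{yf_\theta\le\tfrac12\}+2\psi,\qquad\mathbb P_\theta\{yf_\theta\le\tfrac12\}\le\mathbf 1\{yf<1\}+2\psi.\tag{4}$$
Moreover, $\mathbb E\psi\le256\lambda\|w\|_*+\eta$.

To control the empirical mean of $\psi$, let $z\sim N(0,Q)$ and let $u$ be independent and uniform on $[0,1]$. Then $\psi(x)\approx\mathbb P_{z,u}\{\langle z,x\rangle^2\ge u\}$. By (W), the sets $\{\langle z,x\rangle^2\ge u\}$ have VC dimension $\lesssim d$. Apply relative deviations to them and average over $z,u$. Simultaneously for all $Q$, the empirical mean of $\psi$ is then $\lesssim\mathbb E\psi+(d\log n+\log(2/\delta))/n$.

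The sets $\{yf_\theta\le1/2\}$, with $\theta$ and $b$ free, have VC dimension $\lesssim H(w)+1$. Apply relative deviations to them and average over $\theta$. Using the first inequality of (4) on the distribution and the second on the sample gives (3).

**Step 2: choosing $M$.** Fix $\tau>0$. For $S=\Sigma$, take $M=\Sigma+\tau I$ and $\eta=0$.

For $S=\Sigma_n$, we use a scatter matrix in the style of Maronna (1976). Let $K=n/(16\log(2d/\delta))$. We may assume $K\ge1$, since the theorem is otherwise trivial. Define
$$\phi_M(x)=\min\{1,K/x^TM^{-1}x\},\qquad T(M)=\tau I+\mathbb E[\phi_M(x)xx^T].$$
The map $T$ is continuous and order preserving. Its iterates starting from $\Sigma+\tau I$ decrease to a fixed point $M\succeq\tau I$. At this point,
$$d=\operatorname{tr}(M^{-1}T(M))\ge\mathbb E\min\{x^TM^{-1}x,K\}\ge K\,\mathbb P\{\phi_M<1\}.$$
So Step 1 applies with $\Omega=\{\phi_M=1\}$ and $\eta=d/K$.

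The matrices $M^{-1/2}(\tau I+\phi_M(x)xx^T)M^{-1/2}$ have mean $I$ and spectral norm at most $2K$. By matrix Chernoff, $M\preceq2(\Sigma_n+\tau I)$ with probability at least $1-\delta/2$. The function $\Phi_n$ is monotone in the eigenvalues, and replacing $w$ by $2w$ shows that $\Phi_n(2S)\le2\Phi_n(S)$. Hence $\Phi_n(M)\le2\Phi_n(\Sigma_n+\tau I)$.

This proves the theorem with $S+\tau I$ in place of $S$. For fixed $w$, the h-indices of $S+\tau I$ equal those of $S$ once $\tau$ is small. Thus $\Phi_n(S+\tau I)\downarrow\Phi_n(S)$ as $\tau\downarrow0$. The events on which the stated bound holds are nested, so we may pass to the limit. $\square$

## D Proofs for Section 4

Let $\mathbf 1_r$ be the vector with $r$ ones followed by zeros.

**Lemma 4.** *For integers $1\le k\le r\le m\le d$,*
$$\Phi_n(\Sigma)\gtrsim\min\Big\{\frac{km}n,\ \lambda\|\mathbf 1_r\|_*\sqrt{\frac{s_rs_m}k}\Big\}.$$

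*Proof.* Put $t=\sqrt{s_rs_m/k}$ and consider the indices $i\le\lceil r/2\rceil$. If at least $r/4$ of them have $w_i>t$, then $\|w\|_*\ge t\|\mathbf 1_r\|_*/4$. Otherwise at least $r/4$ of them have $w_i\le t$. In that case $h_j(w)\ge k/4$ for $m/2\le j\le m$, so $H(w)\ge km/8$. $\square$

*Proof of Corollary 2.* We have $\kappa=\lambda\|\mathbf 1_d\|_*$. A constant vector $w_i=t$ gives
$$\Phi_n\le\kappa t+\frac dn\min\{d,\lfloor t^{-2}\rfloor\}.$$
For the upper bound, take $t=2$, then $t=(d/(n\kappa))^{1/3}$, and then $t\to0$.

Lemma 4 with $r=m=d$ gives $\Phi_n\gtrsim\min\{kd/n,\kappa/\sqrt k\}$. For the lower bound, take $k=\min\{d,\lceil(n\kappa/d)^{2/3}\rceil\}$. $\square$

*Proof of Corollary 3.* Let $k_0=\min\{r,d/r\}$ and $\varepsilon\le1$. In Corollary 1, each column $j\le r$ contributes at most $\min\{r,d^2/(r\varepsilon)^2\}$ pairs. Each column $j>r$ contributes at most $(k_0+1)/\varepsilon^2$. Thus $D(\varepsilon)\le3dk_0/\varepsilon^2$. Conversely, Lemma 4 with $k=\lfloor k_0\rfloor$ and $m=d$ gives $\Phi_n\gtrsim\min\{dk_0/n,1\}$.

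For the Frobenius norm, $\Phi_n\le d^2/n$. Lemma 4 with $k=r=m=d$ gives $\Phi_n\gtrsim\min\{d^2/n,1\}$. $\square$

*Proof of Corollary 4.* Here $\|\mathbf 1_r\|_*=r^\zeta$. Lemma 4 with $(k,r)=(1,1)$, $(1,m)$ and $(m,m)$ gives the lower bounds
$$\min\{m/n,\,m^{-a/2}\},\qquad\min\{m/n,\,m^{\zeta-a}\},\qquad\min\{m^2/n,\,m^{\zeta-a-1/2}\}.$$
Each is balanced at some $m\le n$, and this gives the three exponents.

For the upper bound, fix $z\in(\zeta,a)$ and take $w_i=\varepsilon i^{-z}$. Then $\|w\|_*=O(\varepsilon)$ uniformly in $d$. If $1\le k\le h_j(w)$, some $i\in[k,j]$ satisfies $i^{2z-a}j^{-a}\ge k\varepsilon^2$. By monotonicity in $i$, this holds for $i=k$ or for $i=j$. Hence
$$H(w)\le\#\{k\le j:\ k^{1+a-2z}j^a\le\varepsilon^{-2}\}+\#\{k\le j:\ kj^{2a-2z}\le\varepsilon^{-2}\}.$$
If $v>0$ and $u+v>0$, the number of pairs $k\le j$ with $k^uj^v\le T$ is at most
$$\sum_{k\le T^{1/(u+v)}}(T/k^u)^{1/v}\le T^{\max\{1/v,\ 2/(u+v)\}+o(1)}.$$
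Thus $H(w)\le\varepsilon^{-\chi_z-o(1)}$, where $\chi_z$ is $\chi$ with $z$ in place of $\zeta$. Take $\varepsilon=n^{-1/(1+\chi_z)}$, and then let $z\downarrow\zeta$. $\square$
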